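\documentclass[manuscript,nonacm]{acmart}
\setcopyright{none}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Arboricity Lower Bounds in Node-Capacitated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Node-Capacitated Clique, each of $n$ nodes knows its neighbors in an input graph and can exchange $O(\log n)$ messages of $O(\log n)$ bits per round.
Augustine et al.\ (SPAA 2019) gave algorithms for \emph{Maximal Matching}, \emph{Maximal Independent Set} (MIS), and \emph{Breadth-First Search} (BFS) whose runtime is linear in the arboricity $a$ of the input, and asked whether this dependence is necessary.
We prove that it is, for all $\log^2 n \le a \le \sqrt n$: every randomized algorithm for any of the three problems needs $\Omega(a/\log^2 n)$ rounds.
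This is tight up to a factor of $O(\log^3 n)$.

For maximal matching and BFS, hard inputs occur inside \emph{every} graph of large arboricity.
If $H$ has arboricity $\alpha$ and $\log^2 n \le a \le \sqrt{\alpha/\log n}$, then the same bound holds for the subgraphs of $H$ of arboricity at most $a$, even when all nodes know $H$.
Consequently, a graph family closed under edge deletion admits a polylogarithmic-time maximal matching algorithm if and only if its arboricity is polylogarithmic.
For MIS we show that the subgraphs of any graph of chromatic number $\chi \ge \log^6 n$ require $\Omega(\sqrt{\chi}/\log^{5/2} n)$ rounds.
\end{abstract}

\maketitle

\section{Introduction}

The Node-Capacitated Clique (NCC) of Augustine et al.~\cite{AGG19} describes networks in which any two nodes can talk to each other, but each node has little bandwidth in total.
The first algorithms for this model fall into two groups.
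A minimum spanning tree can be found in polylogarithmic time on every input.
The algorithms for maximal matching, MIS, and BFS, on the other hand, take time linear in the arboricity of the input.
Augustine et al.\ expected such a dependence to be necessary for many problems, and remarked that a proof appeared to lie beyond the known techniques of multi-party communication complexity.

There are two obstacles to such a proof.
First, the problems are easy for two parties.
If the nodes are split between Alice and Bob, then $O(n \log n)$ bits suffice for each of them: the players extend each other's partial matchings or independent sets, or exchange the BFS layers one by one.
The network can move that many bits across a balanced cut in a single round.
Second, every edge is known to both of its endpoints, and algorithms do profit from this.
When suitable sketches of the neighborhoods in a node set are added up, the edges inside the set cancel~\cite{AGM12,KKT15}.
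A few bits per node can thus expose an edge that neither endpoint could have recognized as important.

In this paper we give a lower bound technique that overcomes both obstacles.
It shows that the three algorithms of~\cite{AGG19} are optimal up to polylogarithmic factors for arboricity up to $\sqrt n$.
The technique needs so little structure that, for maximal matching and BFS, it applies inside an arbitrary graph of large arboricity.
Hence no restriction of the inputs that is closed under edge deletion, such as bipartiteness or large girth, allows for polylogarithmic time, unless it already forces the arboricity to be polylogarithmic.

\subsection{Model and Problem Statement}

There is a set $V$ of $n$ nodes whose identifiers are commonly known.
Each node is given its neighborhood in an undirected input graph $G = (V,E)$.
Computation proceeds in synchronous rounds.
In one round, a node may send $O(\log n)$ messages of $O(\log n)$ bits to nodes of its choice, and it may receive $O(\log n)$ messages.
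If more are addressed to it, the network decides which ones are lost.
Local computation is free, and we allow shared randomness.

An algorithm \emph{solves} a problem on a set of inputs in $T$ rounds if, for each of these inputs, the outputs after $T$ rounds are correct with probability at least $2/3$.
For maximal matching, each node has to learn whether it is matched.
For MIS and vertex cover, each node has to learn whether it belongs to the solution.
For BFS, the input includes a source known to all nodes, and each node $u$ has to learn its distance $\delta(u)$ from the source.
All our BFS lower bounds hold for the easier problem of \emph{shallow BFS}, in which a node with $\delta(u) > \log n + 1$ only has to learn this fact.

For a graph $H$ on $V$, called the \emph{host}, let $\cG(H,a)$ be the set of spanning subgraphs of $H$ of arboricity at most $a$.
An algorithm for $\cG(H,a)$ may depend arbitrarily on $H$ and $a$.

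\subsection{Related Work}

Augustine et al.~\cite{AGG19} compute a maximal matching and an MIS in time $O((a+\log n)\log n)$, a BFS tree in time $O((a+D+\log n)\log n)$, and an $O(a)$-coloring in time $O((a+\log n)\log^{3/2} n)$, with high probability (w.h.p.).
Here $D$ is the diameter.
Their BFS algorithm builds one layer per phase, so stopping it early solves shallow BFS in time $O((a+\log n)\log n)$.
Latypov, Lenzen, and Uitto~\cite{LLU26} recently showed that maximal matching can be faster on nearly regular graphs: $O(\sqrt{\Delta}\log^{5/2} n + \log^3 n)$ rounds suffice if all degrees lie in $[\Delta-\sqrt\Delta,\Delta]$.
The lower bound they compare with is $\Omega(\log\log n)$, proved by Assadi, Kol, and Zhang~\cite{AKZ22} in a blackboard model.
We are not aware of a published superlogarithmic NCC lower bound for any of our three problems.

Polynomial lower bounds are known for problems in which the nodes have to learn many bits.
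Robinson~\cite{Rob21} proves one for sparse spanners, and Schneider and Werthmann~\cite{SW25} prove one, linear in the arboricity, for triangle listing.
In our problems the output of a node has only $O(\log n)$ bits, so its information content gives no such bound.

In related models, Pai et al.~\cite{PPPR21} show that \emph{comparison-based} MIS algorithms need $\Omega(n^2)$ messages when nodes know their neighbors' identifiers.
Konrad et al.~\cite{KPRR19} prove that MIS takes $\widetilde\Omega(n/k^2)$ rounds in the $k$-machine model, which matches the cost of simulating a single NCC round there.
The message-passing lower bounds of~\cite{PVZ12,WZ13} assign edges to players freely and do not cover inputs in which every edge is given to its two endpoints.

Our proof draws on several known ideas.
Placing a large matching next to a small set of high-degree nodes is a standard source of hard instances for local and sublinear algorithms~\cite{KMW16,PR07}, and Robinson~\cite{Rob21} also hides important edges among unimportant ones.
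Our Lemma~\ref{lem:exposed} is a relative of Razborov's corruption bound for set disjointness~\cite{Raz92}.
To find hard inputs inside a given host, we use ball growing~\cite{Awe85} and Pyber's nested matchings~\cite{Pyb85}.

\subsection{Our Contribution}

\begin{table}[t]
  \centering
  \begin{tabular}{@{}lllll@{}}
    \toprule
    Problem & Inputs & Range & Lower bound & Section\\ \midrule
    Matching, BFS, MIS & arboricity $\le a$ & $\log^2 n \le a \le \sqrt n$ & $\Omega(a/\log^2 n)$ & \ref{sec:matching}--\ref{sec:mis}\\
    Matching, BFS & $\cG(H,a)$ & $\log^2 n \le a \le \sqrt{\alpha/\log n}$ & $\Omega(a/\log^2 n)$ & \ref{sec:matching}, \ref{sec:bfs}\\
    MIS & subgraphs of $H$ & $\chi \ge \log^6 n$ & $\Omega(\sqrt\chi/\log^{5/2} n)$ & \ref{sec:mis}\\
    $\lambda$-approx.\ vertex cover & all graphs & $2 \le \lambda \le n/\log^4 n$ & $\Omega(\sqrt{n/\lambda}/\log^2 n)$ & \ref{sec:matching}\\
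    \bottomrule
  \end{tabular}
  \caption{Round lower bounds for randomized algorithms. ``Matching'' stands for maximal matching. The host $H$ is an arbitrary graph with arboricity $\alpha$ and chromatic number $\chi$, and is known to all nodes.}
  \label{tab:results}
\end{table}

Table~\ref{tab:results} lists our lower bounds.
Its first row answers the question of~\cite{AGG19} for $a \le \sqrt n$.
The BFS bound in this row holds for graphs of diameter at most $3$, and the MIS bound holds for graphs with a commonly known $3$-coloring.
For $a > \sqrt n$ the bound stays at $\Omega(\sqrt n/\log^2 n)$, and we do not determine the complexity in that range.

The second row leads to a classification (Section~\ref{sec:families}).
Consider any graph family that is closed under edge deletion, and let $\alpha(n)$ be the largest arboricity of its $n$-node members.
Up to polylogarithmic factors, the complexity of maximal matching and of shallow BFS on this family lies between $\sqrt{\alpha(n)}$ and $\alpha(n)$.
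The average degree, which~\cite{AGG19} suggests as another candidate parameter, does not control the complexity in this way: graphs with at most $n$ edges can already require $\widetilde\Omega(n^{1/3})$ rounds.
We also observe that the remaining problem of~\cite{AGG19}, $O(a)$-coloring, takes only polylogarithmic time when $a$ is given.

All lower bounds follow from one theorem about certifying that many pairs of nodes are non-adjacent, which we prove in Section~\ref{sec:certification}.
Its main idea is to replace a random set of high-degree nodes by a guess of everything they send.
The edges of these nodes then act as private random bits of their neighbors, which prevents cancellation.
Node capacities are what makes the guess affordable.

\section{Preliminaries}

Throughout, $n$ is sufficiently large and $\log$ is the binary logarithm.
The constants in our lower bounds depend only on the constants in the definition of the model.

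\subsection{Basic Definitions and Notation}

The \emph{arboricity} of a graph is the least number of forests that cover its edges.
We write $N_F(u)$ for the neighborhood of $u$ in a graph $F$, and use three standard facts.
\begin{itemize}
  \item If the nodes can be ordered so that each has at most $k$ later neighbors, then the arboricity is at most $k$. Hence a graph of arboricity $\alpha$ has a subgraph of minimum degree at least $\alpha$.
  \item A graph with at least $c > 0$ times as many edges as nodes has a subgraph of minimum degree at least $c$.
  \item A graph of minimum degree $d$ has a bipartite subgraph of minimum degree at least $d/2$.
\end{itemize}
We use the Chernoff bound in the following form: if $X$ is a sum of independent indicator variables and $t \ge 6\E[X]$, then $\Pr[X \ge t] \le 2^{-t}$.
We also need a well-known consequence of the subadditivity of entropy.
Call a coordinate \emph{biased} in a nonempty set $\cA \subseteq \{0,1\}^k$ if it equals $1$ in less than a third of the members of $\cA$.

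\begin{lemma}\label{lem:entropy}
  If $|\cA| = f \cdot 2^k > 0$, then at most $13\log(1/f)$ coordinates are biased in $\cA$.
\end{lemma}

\begin{proof}
  A uniformly random member of $\cA$ has entropy $k - \log(1/f)$, which is at most the sum of the entropies of its coordinates.
  Every coordinate has entropy at most $1$, and a biased one has entropy less than $0.919 < 1 - 1/13$.
\end{proof}

\subsection{Views and Scripts}\label{sec:views}

Consider a deterministic algorithm that runs for $T$ rounds, after which every node outputs one bit.
We fix a rule for dropping messages that depends only on the messages sent in the current round.
Where the behavior of a node is not specified, for instance on an input that violates a promise, we define it arbitrarily within the capacity bounds.

The \emph{view} of a node lists the messages it sends and receives in each round, with their recipients and senders, and its output bit.
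The algorithm has \emph{load} $s$ if each node has at most $2^s$ possible views.
A $T$-round algorithm has load $O(T\log^2 n) + 1$.
A neighborhood is \emph{compatible} with a view $\pi_w$ of node $w$ if $w$, given this neighborhood and the incoming messages of $\pi_w$, sends the outgoing messages of $\pi_w$ and outputs the bit of $\pi_w$.

A \emph{script} for a set $R \subseteq V$ consists of one view for each node of $R$, so there are at most $2^{s|R|}$ scripts.
In the \emph{scripted execution}, the nodes of $R$ send the messages in the script, regardless of their inputs and of what they receive.
All other nodes follow the algorithm.
Note that the real execution on a graph $G$ is itself a scripted execution on $G$, namely for the script formed by the real views of $R$.
The following lemma is the usual rectangle property of communication protocols.

\begin{lemma}\label{lem:rectangle}
  Fix a script for $R$, and let $\pi = (\pi_w)_{w \notin R}$ be the views in the scripted execution on some graph.
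  The scripted execution on a graph $G$ produces $\pi$ if and only if $N_G(w)$ is compatible with $\pi_w$ for all $w \notin R$.
\end{lemma}

\begin{proof}
  Compatibility is clearly necessary.
  For the converse, suppose that all nodes outside $R$ have so far received the messages listed in $\pi$.
  By compatibility they send the messages of $\pi$ in the next round, and the nodes of $R$ follow the script.
  Thus the same messages are sent as in the execution that produced $\pi$, and the same messages are delivered.
  The claim follows by induction.
\end{proof}

\section{Certifying Non-Edges}\label{sec:certification}

In this section we define a distribution of input graphs and a task that is hard on it.
Section~\ref{sec:problems} shows that each of our graph problems solves this task.

\paragraph*{High-Level Description.}
A few random nodes are made \emph{hubs}.
A typical non-hub is adjacent to $\Theta(a)$ hubs, and a small fraction of the non-hubs also have a \emph{hidden edge} to another non-hub.
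The task is to output a set of nodes that spans many potential edges but no hidden edge.
A node does not know which of its neighbors are hubs, so it cannot tell by itself whether it has a hidden edge.

For the analysis, we select a random half of the hubs as \emph{masks} and leave their edges unrevealed.
The algorithm does not know which hubs are masks.
We first show that a short view of a node $u$ rarely rules out an additional edge at $u$: for most choices of that edge, the view remains about as likely over the random edges from $u$ to the masks.
The messages of the masks might still rule the edge out, and this is exactly what happens when sketches cancel.
We therefore replace the masks by a script.
For a fixed script, the algorithm has to make a large number of independent guesses, and it succeeds with exponentially small probability.
For $a$ below a square-root threshold, this probability outweighs the number of scripts.

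\subsection{Certification Problem}\label{sec:distribution}

A \emph{$\Delta$-template} is a graph $F$ on $\nu \ge 1$ nodes of $V$ that has maximum degree at most $\Delta$ and $m \ge \nu\Delta/4$ edges.
Fix a $\Delta$-template $F$ and real numbers $\lambda \ge 1$ and $a$ with
\begin{equation}\label{eq:range}
  \log^2 n \le a \le 10\sqrt{\Delta/\lambda}.
\end{equation}
The parameter $\lambda$ will be an approximation ratio, and may be thought of as $1$.
Set
\[
  q = \frac{a}{100\Delta}, \qquad p = \frac{1}{10^4\lambda\Delta}, \qquad \mu = pm.
\]
Since $\nu^2/2 \ge m \ge \nu\Delta/4$, we have $\nu \ge \Delta/2$.
Together with~\eqref{eq:range}, this gives
\begin{equation}\label{eq:mu}
  q \le \frac{1}{\lambda a}
  \qquad\text{and}\qquad
  \mu \ge \frac{\nu}{4\cdot 10^4\lambda} \ge \frac{a^2}{8 \cdot 10^6}.
\end{equation}
In particular, $\mu$ tends to infinity with $n$.

Some reductions need additional edges.
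A \emph{frame} assigns to every set $Y \subseteq V(F)$ a graph $\Gamma(Y)$ on $V$, subject to one condition.
For every $u \in V(F)$ there must be a fixed set $N_\Gamma(u)$, disjoint from $N_F(u)$, that is the neighborhood of $u$ in $\Gamma(Y)$ whenever $u \notin Y$.
Given a frame, the input graph $G$ is drawn as follows, with all choices independent.
\begin{enumerate}
  \item Every node of $F$ becomes a \emph{hub} with probability $q$. Let $Y$ be the set of hubs. The other nodes of $F$ are the \emph{non-hubs}.
  \item An edge of $F$ with exactly one endpoint in $Y$ is a \emph{spoke}. It is included in $G$ with probability $1/2$.
  \item An edge of $F$ with no endpoint in $Y$ is \emph{plain}. It is included in $G$ with probability $p$, and is then called \emph{hidden}.
  \item All edges of $\Gamma(Y)$ are included in $G$.
\end{enumerate}
A set $S \subseteq V$ is a \emph{certificate} if it spans at least $m/4$ plain edges and none of them is hidden.
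In the \emph{Certification Problem}, every node outputs a bit, and the nodes that output $1$ have to form a certificate.

Let $W$ consist of all hubs and all endpoints of hidden edges.
We call an outcome \emph{typical} if $|W| \le \nu/(100\lambda)$ and the spokes and hidden edges in $G$ form a graph of arboricity at most $a/10$.

\begin{lemma}\label{lem:typical}
  The outcome is typical with probability at least $0.95$.
  In a typical outcome, every set that spans no hidden edge and misses at most $\nu/100$ nodes of $V(F) \setminus W$ is a certificate.
\end{lemma}

\begin{proof}
  By~\eqref{eq:mu} and $2m \le \nu\Delta$, we have $\E|W| \le q\nu + 2pm \le 2\nu/(10^4\lambda)$.
  By Markov's inequality, $|W| > \nu/(100\lambda)$ has probability at most $1/50$.
  Given that $u$ is a non-hub, its edges in $F$ are included independently, and their expected number is at most $\Delta(q/2+p) \le a/60$.
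  So with probability at least $1 - n2^{-a/10} = 1 - o(1)$, no non-hub has more than $a/10$ of them.
  Ordering the non-hubs before the hubs then gives the bound on the arboricity.

  For the second claim, at most $\nu/50$ nodes of $F$ are in $W$ or are missed by the set.
  They touch at most $\nu\Delta/50 \le 2m/25$ edges of $F$.
  All other edges of $F$ are plain and are spanned by the set.
\end{proof}

\subsection{Analysis}

Fix a deterministic algorithm of load $s = a/10^8$, and let $\pi_u$ denote the view of node $u$ on the random input $G$.
We add two kinds of random choices, which do not affect $G$ or the execution.
\begin{itemize}
  \item Every hub independently becomes a \emph{mask} with probability $1/2$. Let $R$ be the set of masks.
  \item Every plain edge that is not hidden independently becomes a \emph{dummy} with probability $p/(1-p)$.
\end{itemize}
Hidden edges and dummies are called \emph{candidates}.
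Given $Y$, every plain edge is thus independently hidden with probability $p$ and a dummy with probability $p$.
A candidate is \emph{isolated} if it shares no endpoint with another candidate.

\paragraph*{What a Single View Rules Out.}
Let $u$ be a non-hub, and let $z_u \in \{0,1\}^{N_F(u)}$ indicate which of its edges in $F$ belong to $G$.
By the condition on the frame, $z_u$ determines the input of $u$.
For a view $\sigma$, let $\cA_u(\sigma)$ be the set of all $z \in \{0,1\}^{N_F(u)}$ for which $N_\Gamma(u) \cup \{v \mid z(v) = 1\}$ is compatible with $\sigma$.
These sets are not random, and we always have $z_u \in \cA_u(\pi_u)$.

A \emph{pattern} is a vector $P \in \{0,1,*\}^{N_F(u)}$, and a \emph{completion} of $P$ replaces each star by a bit.
Let $f_u(\sigma,P)$ be the fraction of the completions of $P$ that lie in $\cA_u(\sigma)$.
Writing $P[v \to 1]$ for $P$ with coordinate $v$ set to $1$, we define
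\[
  Z_u(\sigma,P) = \bigl\{ v \in N_F(u) \;\big|\; P(v) = 0 \text{ and } f_u(\sigma,P[v \to 1]) < \tfrac12 f_u(\sigma,P) \bigr\}.
\]
The pattern $P_u$ of $u$ is obtained from $z_u$ by putting a star at every mask.
We abbreviate $Z_u = Z_u(\pi_u,P_u)$, and say that the nodes of $Z_u$ are \emph{exposed} at $u$.

\begin{lemma}\label{lem:exposed}
  For every $u \in V(F)$ we have $\E\bigl[\,|Z_u| \;\big|\; u \notin Y\bigr] \le 112s/q$.
\end{lemma}

\begin{proof}
  All probabilities in this proof are conditioned on $u \notin Y$.
  For $v \in N_F(u)$, consider the triple that records whether $v$ is a hub, whether it is a mask, and the bit $z_u(v)$.
  These triples are independent, and $P_u(v)$ depends only on the triple of $v$.
  We proceed from masks to hubs, and from hubs to all neighbors.

  \emph{Step 1: Few masks are biased.}
  Given $P_u$, the vector $z_u$ is a uniformly random completion of $P_u$.
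  Since $\pi_u = \sigma$ implies $z_u \in \cA_u(\sigma)$, we get $\Pr[\pi_u = \sigma \mid P_u] \le f_u(\sigma,P_u)$ for every view $\sigma$.
  Summing over the views of positive probability yields
  \[
    \E\left[\frac{1}{f_u(\pi_u,P_u)} \;\middle|\; P_u\right] \le 2^s,
  \]
  and Jensen's inequality gives $\E[\log(1/f_u(\pi_u,P_u))] \le s$.
  Regard the completions of $P_u$ that lie in $\cA_u(\pi_u)$ as a set of assignments to the stars, and let $B_u$ be the set of coordinates that are biased in it.
  By Lemma~\ref{lem:entropy}, $\E|B_u| \le 13s$.

  \emph{Step 2: Few hubs are exposed.}
  Fix $v \in N_F(u)$ and an outcome with $v \in Z_u \cap Y$.
  As $P_u(v) = 0$, the hub $v$ is not a mask.
  Change the outcome by making $v$ a mask.
  This map is injective and preserves probabilities.
  It leaves $G$ and $\pi_u$ unchanged, and turns coordinate $v$ of the pattern into a star.
  Since $v$ was exposed, the completions in $\cA_u(\pi_u)$ with a $1$ at $v$ are now less than half as many as those with a $0$ at $v$.
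  So $v \in B_u$ in the new outcome.
  It follows that $\Pr[v \in Z_u \cap Y] \le \Pr[v \in B_u]$, and therefore $\E|Z_u \cap Y| \le 13s$.

  \emph{Step 3: A large exposed set contains many hubs.}
  Given $P_u$, the nodes $v$ with $P_u(v) = 0$ are hubs independently, each with probability
  \[
    q' = \frac{q/4}{q/4 + (1-q)(1-p)} \ge \frac q4.
  \]
  Every fixed set $Z$ of such nodes therefore satisfies $\E[2^{-|Z \cap Y|} \mid P_u] = (1-q'/2)^{|Z|} \le 2^{-q|Z|/8}$.
  Given $P_u$, the set $Z_u$ is one of the at most $2^s$ fixed sets $Z_u(\sigma,P_u)$.
  Summing over these sets yields
  \[
    \E\left[2^{\,q|Z_u|/8 - |Z_u \cap Y|} \;\middle|\; P_u\right] \le 2^s.
  \]
  By Jensen's inequality and Step~2, $q\,\E|Z_u|/8 \le \E|Z_u \cap Y| + s \le 14s$.
\end{proof}

\paragraph*{Replacing the Masks by a Script.}
The \emph{context} consists of $Y$, $R$, the set of candidates, the information which non-isolated candidates are hidden, and the information which spokes of the hubs in $Y \setminus R$ belong to $G$.
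Given the context, $G$ is determined by the following independent uniform bits:
\begin{itemize}
  \item one bit $b_e$ for each isolated candidate $e$, which is $1$ if $e$ is hidden, and
  \item one bit for each spoke of a mask.
\end{itemize}
Let $u$ be a non-hub.
If $u$ is not an endpoint of an isolated candidate, then the context determines $P_u$.
If $u$ is an endpoint of the isolated candidate $e$, then the context determines two patterns $P_u^0$ and $P_u^1$ with $P_u = P_u^{b_e}$.
They differ only in the coordinate of $e$.

We call an isolated candidate $e = \{u,v\}$ a \emph{guess} if both $u$ and $v$ output $1$ and
\[
  f_u(\pi_u,P_u^1) \ge \tfrac12 f_u(\pi_u,P_u^0)
  \qquad\text{and}\qquad
  f_v(\pi_v,P_v^1) \ge \tfrac12 f_v(\pi_v,P_v^0).
\]
The set of guesses is determined by the context and the views of the non-hubs.
Let $\cE$ be the event that there are at least $\mu/16$ guesses and that none of the guesses is hidden.

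\begin{lemma}\label{lem:guess}
  For every context, the conditional probability of $\cE$ is at most $2^{s|R|}(4/5)^{\mu/16}$.
\end{lemma}

\begin{proof}
  Fix the context and a script $g$ for $R$.
  Run the scripted execution on the random graph $G$, and define guesses and an event $\cE_g$ as above, using the views of this execution.
  We do not condition on $g$ agreeing with the real behavior of the masks, so the bits listed above remain independent and uniform.

  Let $\pi$ be a tuple of views that the scripted execution produces with positive probability.
  The inputs of the nodes outside $F$ and of the hubs in $Y \setminus R$ are fixed by the context, so they are compatible with $\pi$.
  By Lemma~\ref{lem:rectangle}, the execution produces $\pi$ exactly if $z_u \in \cA_u(\pi_u)$ for every non-hub $u$.
  Every spoke has only one non-hub endpoint.
  Given $b = (b_e)_e$, the vectors $z_u$ are therefore independent uniform completions of the patterns $P_u$.
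  Hence
  \[
    \Pr[\pi \mid b] = c_\pi \prod_{e = \{u,v\}} f_u(\pi_u,P_u^{b_e})\, f_v(\pi_v,P_v^{b_e}),
  \]
  where the product ranges over the isolated candidates and $c_\pi$ does not depend on $b$.
  Since $b$ is uniform, Bayes' rule shows that the bits $b_e$ are independent given $\pi$.
  If $e$ is a guess, then its factor for $b_e = 1$ is at least a quarter of its factor for $b_e = 0$, so $\Pr[b_e = 0 \mid \pi] \le 4/5$.
  As $\pi$ determines the set of guesses, we obtain $\Pr[\cE_g] \le (4/5)^{\mu/16}$.

  The real execution is the scripted execution for some script.
  Thus $\cE \subseteq \bigcup_g \cE_g$, and a union bound completes the proof.
\end{proof}

It remains to show that an algorithm that finds a certificate usually makes many guesses.

\begin{lemma}\label{lem:success}
  The algorithm outputs a certificate with probability at most $1/5$.
\end{lemma}

\begin{proof}
  Let $S$ be the set of nodes that output $1$.
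  Fix $Y$, $R$, and $G$ such that $S$ is a certificate.
  The number of dummies spanned by $S$ is then binomially distributed with mean at least $\mu/4$.
  By Chebyshev's inequality, it is less than $\mu/8$ with probability at most $16/\mu$.

  Call a dummy $\{u,v\}$ \emph{bad} if it is not isolated, or $v \in Z_u$, or $u \in Z_v$.
  An edge of $F$ meets at most $2\Delta$ others, so the expected number of non-isolated dummies is at most $pm \cdot 2\Delta \cdot 2p \le 0.0004\mu$.
  The sets $Z_u$ are determined by $Y$, $R$, and $G$, and given these, an edge becomes a dummy with probability at most $2p$.
  By Lemma~\ref{lem:exposed} and $s/q = \Delta/10^6$, the expected number of dummies with $v \in Z_u$ or $u \in Z_v$ is at most
  \[
    2p \cdot \nu \cdot \frac{112s}{q} = \frac{224\,p\nu\Delta}{10^6} \le \frac{896\,\mu}{10^6}.
  \]
  So there are at most $0.002\mu$ bad dummies in expectation, and at least $\mu/16$ of them with probability at most $0.032$.

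  A dummy that is spanned by $S$ and is not bad is a guess.
  Moreover, every guess is spanned by $S$, so no guess is hidden if $S$ is a certificate.
  Therefore
  \[
    \Pr[S \text{ is a certificate}] \le 16/\mu + 0.032 + \Pr[\cE].
  \]
  Since $\E|R| = q\nu/2$, we have $|R| \le 5q\nu$ with probability at least $0.9$.
  In that case, \eqref{eq:range} and~\eqref{eq:mu} give
  \[
    s|R| \le \frac{5a^2\nu}{10^{10}\Delta} \le \frac{5\nu}{10^8\lambda} \le 0.002\mu.
  \]
  As $(4/5)^{1/16} < 2^{-0.02}$, Lemma~\ref{lem:guess} yields $\Pr[\cE] \le 0.1 + 2^{-0.018\mu}$.
  The total is $0.132 + o(1)$.
\end{proof}

A randomized $T$-round algorithm is a distribution over deterministic algorithms of load $O(T\log^2 n)+1$.
This gives the main theorem of this section.

\begin{theorem}\label{thm:certification}
  For every $\Delta$-template, every frame, and all $\lambda \ge 1$ and $a$ that satisfy~\eqref{eq:range}, an algorithm that solves the Certification Problem with probability at least $1/2$ needs $\Omega(a/\log^2 n)$ rounds.
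\end{theorem}

The proof bounds the number of views only for the nodes of $F$.
The theorem thus remains true if the network is helped by an extra node of unlimited capacity that knows $Y$.

\section{Lower Bounds for Graph Problems}\label{sec:problems}

All reductions in this section follow one scheme.
We choose a template and a frame such that, with probability at least $3/4$, the graph $G$ is a legal input on which every correct solution yields a certificate without further communication.
An algorithm for the graph problem then solves the Certification Problem with probability at least $\frac34 \cdot \frac23 = \frac12$, and Theorem~\ref{thm:certification} applies.

We begin by finding a template in an arbitrary host.

\begin{lemma}\label{lem:template}
  Let $H$ be a graph on $V$ of arboricity $\alpha \ge \log^5 n$.
  There are a bipartite subgraph $H_1$ of $H$, a node $x$, an integer $1 \le i \le \log n$, and a $\Delta$-template $F \subseteq H_1$ with $\Delta \ge \alpha/(50\log n)$, such that every node of $F$ has distance $i$ or $i+1$ from $x$ in $H_1$.
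\end{lemma}

\begin{proof}
  Let $H_1$ be a bipartite subgraph of $H$ of minimum degree at least $\alpha/2$, and let $x$ be any of its nodes.
  Let $L_j$ be the set of nodes at distance $j$ from $x$ in $H_1$, and let $U_j = L_0 \cup \dots \cup L_j$.
  Take the smallest $j \ge 1$ with $|U_j| \le 2|U_{j-1}|$.
  Then $j - 1 \le \log n$.
  The set $U_j$ spans all edges of $H_1$ at $U_{j-1}$, so it spans at least $\alpha|U_{j-1}|/4 \ge \alpha|U_j|/8$ edges.
  Each of them joins two consecutive layers.
  As $\sum_{i<j} |L_i \cup L_{i+1}| \le 2|U_j|$, there is an $i < j$ for which $L_i \cup L_{i+1}$ spans at least $\alpha|L_i \cup L_{i+1}|/16$ edges.
  These two layers contain a subgraph of minimum degree at least $\alpha/16$.
  In particular, $i \ge 1$.

  We now apply Pyber's argument~\cite{Pyb85} to this subgraph.
  Let $\Delta = \lfloor \alpha/(16\lceil\log n\rceil) \rfloor \ge \alpha/(50\log n)$ and $k = \Delta\lceil\log n\rceil \le \alpha/16$.
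  Let $X_0$ be the larger side, and keep exactly $k$ edges at each of its nodes.
  Below, $N(\cdot)$ refers to the edges that currently remain.
  For $t = 1, \dots, k$, choose a minimal nonempty set $X_t \subseteq X_{t-1}$ with $|N(X_t)| \le |X_t|$.
  Such a set exists because $X_{t-1}$ satisfies the inequality.
  Every node of $X_t$ still has $k - t + 1 \ge 1$ edges, and every proper nonempty subset of $X_t$ has more neighbors than nodes.
  Hence $|N(X_t)| = |X_t|$, and Hall's theorem gives a perfect matching $M_t$ between $X_t$ and $N(X_t)$.
  Delete $M_t$ and continue.

  The matchings $M_1, \dots, M_k$ are edge-disjoint and nonempty, and $V(M_1) \supseteq \dots \supseteq V(M_k)$.
  Split them into $\lceil\log n\rceil$ blocks of $\Delta$ consecutive matchings.
  Since $|M_1| \le n/2$, there is a block whose last matching is at least half as large as its first matching $M_t$.
  The union $F$ of this block has $\nu = 2|M_t|$ nodes, maximum degree at most $\Delta$, and at least $\Delta|M_t|/2 = \nu\Delta/4$ edges.
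\end{proof}

\subsection{Maximal Matching and Vertex Cover}\label{sec:matching}

The matched nodes of a maximal matching form a $2$-approximate minimum vertex cover.
We prove the lower bound for vertex covers with an arbitrary approximation ratio.

\begin{theorem}\label{thm:cover}
  Let $\lambda \ge 2$ and $a \ge \log^2 n$.
  Computing a $\lambda$-approximate minimum vertex cover takes $\Omega(a/\log^2 n)$ rounds
  \begin{enumerate}
    \item on graphs of arboricity at most $a$, if $a \le \sqrt{2n/\lambda}$, and
    \item on $\cG(H,a)$, for every host $H$ of arboricity $\alpha$ with $a \le \sqrt{2\alpha/(\lambda\log n)}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  In the first case, let $F = K_{\Delta,\Delta}$ with $\Delta = \lfloor n/2 \rfloor$.
  In the second case we have $\alpha \ge \log^5 n$, and we take $F$ from Lemma~\ref{lem:template}.
  In both cases~\eqref{eq:range} holds.
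  We use the empty frame.

  In a typical outcome, $G$ is a legal input, and $W$ is a vertex cover of $G$ with at most $\nu/(100\lambda)$ nodes.
  A $\lambda$-approximate cover thus has at most $\nu/100$ nodes.
  Its complement spans no edge of $G$, and is a certificate by Lemma~\ref{lem:typical}.
\end{proof}

Taking $a = \sqrt{n/\lambda}$ gives the last row of Table~\ref{tab:results}.
In particular, no polylogarithmic-time algorithm achieves a ratio of $n^{1-\varepsilon}$ for a constant $\varepsilon > 0$.
Taking $\lambda = 2$ gives the following theorem.

\begin{theorem}\label{thm:matching}
  Let $a \ge \log^2 n$.
  Computing a maximal matching takes $\Omega(a/\log^2 n)$ rounds
  \begin{enumerate}
    \item on graphs of arboricity at most $a$, if $a \le \sqrt n$, and
    \item on $\cG(H,a)$, for every host $H$ of arboricity $\alpha$ with $a \le \sqrt{\alpha/\log n}$.
  \end{enumerate}
\end{theorem}

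\subsection{Breadth-First Search}\label{sec:bfs}

For BFS we use a bipartite template and let the frame connect the source to the non-hubs of one side.
The distance of a non-hub on the other side then tells whether it has a hidden edge.

\begin{theorem}\label{thm:bfs}
  Let $a \ge \log^2 n$.
  Shallow BFS takes $\Omega(a/\log^2 n)$ rounds
  \begin{enumerate}
    \item on graphs of diameter at most $3$ and arboricity at most $a$, if $a \le \sqrt n$, and
    \item on $\cG(H,a)$, for every host $H$ of arboricity $\alpha$ with $a \le \sqrt{\alpha/\log n}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $\lambda = 1$.
  In the first case, let $F = K_{\Delta,\Delta}$ with sides $A$ and $B$ and $\Delta = \lfloor n/2 \rfloor - 1$, and let $x$ and $y$ be two nodes outside $F$.
  The frame joins the source $x$ to the non-hubs of $A$, and joins $y$ to all nodes of $V \setminus \{x,y\}$.
  In a typical outcome $A$ contains a non-hub, so $G$ has diameter at most $3$.
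  We set $i = 1$.

  In the second case, take $H_1$, $x$, $i$, and $F$ from Lemma~\ref{lem:template}.
  Let $A$ and $B$ be the nodes of $F$ at distance $i$ and $i+1$ from the source $x$ in $H_1$, and fix a BFS tree of $H_1$ rooted at $x$.
  The frame consists of this tree up to depth $i-1$, together with the tree edge from each non-hub of $A$ to its parent.

  In both cases~\eqref{eq:range} holds and the frame has arboricity at most $2$, so a typical outcome is a legal input.
  The non-hubs of $A$ have distance $i$ from $x$ in $G$, and every other neighbor of a node of $B$ has larger distance.
  Hence a non-hub $v \in B$ satisfies $\delta(v) \le i+1$ if and only if it has a hidden edge.
  The set $S = A \cup \{v \in B \mid \delta(v) > i+1\}$ therefore spans no hidden edge and contains $V(F) \setminus W$.
  By Lemma~\ref{lem:typical}, it is a certificate.
  Since $i + 1 \le \log n + 1$, shallow BFS tells every node whether it belongs to $S$.
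\end{proof}

\subsection{Maximal Independent Set}\label{sec:mis}

For MIS, large arboricity of the host is not enough.
If the host is bipartite, then one side together with the isolated nodes of the other side is an MIS, and no communication is needed.
We first show that three colors already give the full lower bound.
The frame now serves to keep hubs out of the independent set.

\begin{theorem}\label{thm:mis}
  Let $\log^2 n \le a \le \sqrt n$.
  Computing an MIS on graphs of arboricity at most $a$ takes $\Omega(a/\log^2 n)$ rounds, even if a proper $3$-coloring of the input is known to all nodes.
\end{theorem}

\begin{proof}
  Let $\lambda = 1$ and $\Delta = \lfloor n/6 \rfloor$.
  Let $F$ consist of three disjoint copies of $K_{\Delta,\Delta}$, so that $\nu = 6\Delta$ and $m = 3\Delta^2$.
  Color the two sides of the copies with the colors $(1,2)$, $(2,3)$, and $(3,1)$, and color the remaining nodes arbitrarily.
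  The frame joins any two hubs of different colors, so the coloring is proper for $G$.
  Since $\E|Y| = 0.06a$, we have $|Y| \le a/2$ with probability $1 - o(1)$.
  If this holds and the outcome is typical, then $G$ has arboricity at most $a/10 + a/2 \le a$.

  Let $S$ be an MIS of such a graph.
  All hubs in $S$ have the same color, so one of the three copies contains no hub of $S$.
  A node of this copy that is not in $W$ is adjacent only to hubs of this copy.
  By maximality it belongs to $S$.
  Thus $S$ spans at least $\Delta^2 - \Delta|W| \ge 0.94\Delta^2 \ge m/4$ plain edges.
  Being independent, it is a certificate.
\end{proof}

A lower bound for arbitrary hosts holds in terms of the chromatic number.
Here we do not restrict the arboricity of the inputs.

\begin{theorem}\label{thm:chromatic}
  Let $H$ be a graph on $V$ with chromatic number $\chi \ge \log^6 n$.
  Computing an MIS on the spanning subgraphs of $H$ takes $\Omega(\sqrt\chi/\log^{5/2} n)$ rounds.
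\end{theorem}

\begin{proof}
  Among the nonempty induced subgraphs of $H$, let $H'$ maximize the ratio $t = \nu/\beta$ of its number of nodes $\nu$ to its independence number $\beta$.
  Repeatedly removing a maximum independent set colors $H$ with at most $t\ln n + 1$ colors.
  Hence $\Delta = \lfloor t/100 \rfloor$ satisfies $\Delta = \Omega(\chi/\log n)$ and $\Delta\beta \le \nu/100$.

  Let $F$ be an edge-maximal spanning subgraph of $H'$ of maximum degree at most $\Delta$.
  The nodes of degree less than $\Delta$ in $F$ induce the same graph in $F$ as in $H'$.
  This graph is $\Delta$-colorable, so it has at most $\Delta\beta \le \nu/100$ nodes.
  Therefore $F$ is a $\Delta$-template.
  We take $\lambda = 1$ and $a = \sqrt\Delta$, which satisfy~\eqref{eq:range}, and let the frame consist of all edges of $H$ between hubs.

  An MIS $S$ of $G$ contains at most $\beta$ hubs.
  They have at most $\Delta\beta \le \nu/100$ neighbors in $F$, and every other node of $V(F) \setminus W$ belongs to $S$ by maximality.
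  By Lemma~\ref{lem:typical}, $S$ is a certificate in every typical outcome.
\end{proof}

\subsection{Graph Families}\label{sec:families}

We can now decide which families allow for fast algorithms.

\begin{corollary}\label{cor:dichotomy}
  Let $\cG$ be a graph family that is closed under edge deletion, and let $\alpha(n)$ be the largest arboricity of its $n$-node members.
  Maximal matching and shallow BFS on $\cG$ can be solved in $O((\alpha(n)+\log n)\log n)$ rounds, and they require $\Omega(\sqrt{\alpha(n)}/\log^{5/2} n)$ rounds whenever $\alpha(n) \ge \log^5 n$.
  In particular, each of them has polylogarithmic complexity on $\cG$ if and only if $\alpha(n)$ is polylogarithmic.
\end{corollary}

\begin{proof}
  The upper bound is from~\cite{AGG19}.
  For the lower bound, let $H \in \cG$ have arboricity $\alpha(n)$, and let $a = \sqrt{\alpha(n)/\log n}$.
  Then $\cG(H,a) \subseteq \cG$, and Theorems~\ref{thm:matching} and~\ref{thm:bfs} apply.
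\end{proof}

For families defined by a forbidden subgraph, the classification extends to MIS.

\begin{corollary}
  Fix a graph $Q$, and consider the inputs that do not contain $Q$ as a subgraph.
  If $Q$ is a forest, then maximal matching, MIS, and shallow BFS take $O(\log^2 n)$ rounds.
  Otherwise, each of them requires $n^{\Omega(1)}$ rounds, with an exponent that depends on $Q$.
\end{corollary}

\begin{proof}
  A graph of minimum degree at least $|V(Q)|$ contains every forest on $|V(Q)|$ nodes.
  So if $Q$ is a forest, the inputs have constant arboricity and the algorithms of~\cite{AGG19} apply.
  Otherwise, we use the theorem of Erd\H{o}s~\cite{Erd59} that there are $n$-node graphs $H$ of girth larger than $|V(Q)|$ and chromatic number $\chi = n^{\Omega(1)}$.
  Such a graph has arboricity at least $\chi/2$, and none of its subgraphs contains $Q$.
  The claim follows from Corollary~\ref{cor:dichotomy} and Theorem~\ref{thm:chromatic}.
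\end{proof}

Finally, the arboricity cannot be replaced by the average degree in the upper bounds.

\begin{corollary}
  Maximal matching and shallow BFS require $\Omega(n^{1/3}/\log^{5/2} n)$ rounds on graphs with at most $n$ edges.
\end{corollary}

\begin{proof}
  Let $H$ consist of a clique on $\lfloor n^{2/3} \rfloor$ nodes and isolated nodes.
  Its arboricity is $\alpha = \Theta(n^{2/3})$.
  For $a = \sqrt{\alpha/\log n} \le n^{1/3}$, every graph in $\cG(H,a)$ has at most $n$ edges.
  Now apply Theorems~\ref{thm:matching} and~\ref{thm:bfs}.
\end{proof}

\subsection{$O(a)$-Coloring}

For completeness, we note that no such lower bound holds for coloring.
The reason is the known technique of splitting the nodes randomly into classes of small arboricity~\cite{BCG20,GS19}.

\begin{proposition}
  If the nodes know an upper bound $a$ on the arboricity, then an $O(a)$-coloring can be computed in $O(\log^{5/2} n)$ rounds, w.h.p.
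\end{proposition}

\begin{proof}
  For $a \le \log n$ this is the result of~\cite{AGG19}.
  Otherwise, let $k$ be the smallest power of two with $k \ge a/\log n$.
  One node draws a $\Theta(\log n)$-wise independent function $h$ from $V$ to $\{1,\dots,k\}$ and broadcasts its $O(\log^2 n)$-bit seed along a binary tree.
  Every node then knows its edges in the graph $G'$ formed by all $\{u,v\} \in E$ with $h(u) = h(v)$.

  The nodes can be ordered so that each has at most $2a$ later neighbors in $G$.
  At most $2\log n$ of these remain in $G'$ in expectation, and $O(\log n)$ remain w.h.p.\ by the Chernoff bound for limited independence~\cite{SSS95}.
  So $G'$ has arboricity $O(\log n)$, and the algorithm of~\cite{AGG19} colors it with $O(\log n)$ colors in $O(\log^{5/2} n)$ rounds.
  Pairing the color of $u$ with $h(u)$ gives a proper coloring of $G$ with $O(k\log n) = O(a)$ colors.
\end{proof}

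\section{Conclusion}

Up to polylogarithmic factors, maximal matching, MIS, and shallow BFS take time linear in the arboricity in the Node-Capacitated Clique, as long as the arboricity is at most $\sqrt n$.
Our argument stops at this point because the hubs together can then send as many bits as the whole output contains.
The complexity for larger arboricity is not determined here.
For the same reason, a gap between $\sqrt{\alpha(n)}$ and $\alpha(n)$ remains in Corollary~\ref{cor:dichotomy}.
The family of all graphs of arboricity at most $\sqrt n$ attains the upper end, and we do not know whether any family attains the lower end.

For MIS, we have shown that hosts of large chromatic number are hard and that some $3$-colorable hosts are hard as well.
It would be interesting to find the graph parameter that characterizes the easy hosts for this problem.

\end{document}
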